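# Optimal Rates for Feasible Descent Methods with Lipschitz Directions for Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feasible descent scheme of Zhu and Marcotte on a bounded convex set, for a merit function that has a Lipschitz derivative and satisfies their descent condition at every feasible point. If the direction mapping is Lipschitz continuous and the stepsizes satisfy Wolfe's conditions, their O(1/k) rate improves to O(1/k²). No stepsize rule achieves a better order on this class of problems, and exact line search can be as slow as 1/k. The new rate applies to the Frank-Wolfe gap of a monotone variational inequality when the derivative of the operator and the solution of the linear subproblem are Lipschitz continuous.

**Keywords:** variational inequalities, Banach spaces, merit functions, Frank-Wolfe algorithm, Wolfe line search, rate of convergence

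## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Banach space $X$, and let $F$ map $C$ into the dual $X^*$. The variational inequality problem asks for $x^*\in C$ such that

$$\langle F(x^*),x-x^*\rangle\ge 0\qquad\forall x\in C. \tag{1}$$

Descent methods replace (1) by the minimization of a merit function $\phi:C\to[0,\infty)$ whose zero set $S$ is the solution set. Given a mapping $Y:C\to C$ and a point $x^0\in C$, they iterate

$$x^{k+1}=x^k+t_kd^k,\qquad d^k=Y(x^k)-x^k,\qquad t_k\in[0,1]. \tag{2}$$

The link between $\phi$ and $Y$ is the descent condition

$$G(x):=\langle\phi'(x),x-Y(x)\rangle\ge\phi(x)\qquad\forall x\in C. \tag{3}$$

This framework is due to Zhu and Marcotte [10], who impose (3) at the iterates and verify it on all of $C$ in their applications to (1). Their Theorem 1 concerns exact line search on a bounded set. It gives $\phi(x^k)=O(1/k)$ when $\phi'$ has a Lipschitz constant $L$. If, in addition, $Y$ is Lipschitz continuous, $Y(x^*)=x^*$ and $\phi(x)\ge\nu\|x-x^*\|^2$, the convergence is linear. Their proof then needs of the order of $L/\nu$ iterations to gain a constant factor.

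Faster rates for iterations of type (2) are known under geometric assumptions. In convex minimization they follow from curvature of $C$ together with growth of the objective or a nonvanishing gradient [1, 2, 6, 7], and Pokutta [8] obtains $o(1/k)$ from curvature alone. For saddle problems on strongly convex sets, Gidel, Jebara and Lacoste-Julien [3] prove linear convergence when the partial gradients stay away from zero. For monotone $C^1$ operators on strongly convex subsets of $\mathbb R^n$, Hough [5] bounds the Frank-Wolfe gap by $O(k^{-1/2})$, and by $O(1/k)$ under cocoercivity. On polytopes, under a coercivity condition at the solution, Harks [4] obtains $O(1/k)$ for this gap and $O(1/k^2)$ for the smaller Minty gap. When only the Lipschitz continuity of $\phi'$ and $Y$ is available, we know of no bound better than that of [10].

Our contribution has three parts.

- We replace exact line search by the inexact search of Wolfe [9] and bound the rate through the modulus of continuity of $Y$. For bounded $C$ and Lipschitz $\phi'$, the rate is $O(1/k)$ for any $Y$ satisfying (3), $O(k^{-2/(2-\theta)})$ if $Y$ is $\theta$-Hölder, and $O(1/k^2)$ if $Y$ is Lipschitz. In the linearly convergent case above, $L/\nu$ is replaced by $\sqrt{L/\nu}$. The function $\phi$ need not be convex, and the method uses no problem constants.
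- We show that the orders $1/k^2$ and $\sqrt{L/\nu}$ are optimal for descent methods of the form (2). We also show that the order $1/k$ returns if $Y$ may be discontinuous, or if exact line search is kept.
- We obtain $O(1/k^2)$ for the Frank-Wolfe gap of a monotone problem on a bounded set when $F'$ and $Y$ are Lipschitz continuous. This is the setting in which [10, Corollary 1] gives $O(1/k)$.

We use the following notions.

*Definition 1.* The functional $\phi$ is *$L$-smooth* on $C$, with $L>0$, if there is an $L$-Lipschitz mapping $\phi':C\to X^*$ such that, for all $x,y\in C$, the directional derivative of $\phi$ at $x$ along $y-x$ equals $\langle\phi'(x),y-x\rangle$.

*Definition 2.* The *modulus of continuity* of $Y$ is

$$\omega(\delta)=\sup\{\|Y(x)-Y(x')\|:\ x,x'\in C,\ \|x-x'\|\le\delta\}.$$

Cutting a segment into pieces of length at most $\delta$ shows that

$$\|Y(x)-Y(x')\|\le\omega(\delta)\,(1+\|x-x'\|/\delta)\qquad\forall x,x'\in C. \tag{4}$$

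We shall also need a standard lemma. Its second inequality follows by applying the first one twice at the intermediate point.

**LEMMA 1** *If $\phi$ is $L$-smooth on $C$, then for $x,y\in C$ and $\lambda\in[0,1]$,*

$$|\phi(y)-\phi(x)-\langle\phi'(x),y-x\rangle|\le\tfrac L2\|y-x\|^2, \tag{5}$$

$$\phi((1-\lambda)x+\lambda y)\le(1-\lambda)\phi(x)+\lambda\phi(y)+\tfrac L2\lambda(1-\lambda)\|y-x\|^2. \tag{6}$$

## 2. Rate analysis of the generic algorithm

Throughout this section, $\phi$ is nonnegative and $L$-smooth on $C$, and (3) holds. We write

$$\phi_k=\phi(x^k),\qquad g_k=\phi'(x^k),\qquad y^k=Y(x^k),\qquad G_k=G(x^k).$$

If $\phi_k=0$, the method stops and the sequence is continued as a constant. We compare two stepsize rules.

**Optimal stepsize rule:** $t_k$ minimizes $\phi(x^k+td^k)$ over $[0,1]$.

**Wolfe stepsize rule:** for fixed $0<\sigma<\eta<1$, $t_k$ is any number in $(0,1]$ such that

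$$\phi_{k+1}\le\phi_k-\sigma t_kG_k, \tag{7}$$

$$t_k=1\quad\text{or}\quad\langle g_{k+1},d^k\rangle\ge-\eta G_k. \tag{8}$$

Wolfe steps exist when $\phi_k>0$, since any minimizer of $\phi(x^k+td^k)+\sigma tG_k$ over $[0,1]$ is one. Because $y^k-x^{k+1}=(1-t_k)d^k$, a Wolfe step with $t_k<1$ satisfies

$$\langle g_{k+1},y^{k+1}-y^k\rangle=-G_{k+1}-(1-t_k)\langle g_{k+1},d^k\rangle\le\eta G_k-G_{k+1}. \tag{9}$$

If $\phi$ were smooth and nonnegative on all of $X$, the classical inequality $\|\phi'\|^2\le2L\phi$ would control the left side of (9). In a constrained problem, however, $\phi'$ need not be small where $\phi$ is. We therefore control only the sum of these terms over $k$, by means of a potential.

Fix $\delta>0$ with $\omega:=\omega(\delta)<\infty$. For $x,y\in C$, call $(\tau,z)$ *admissible for* $(x,y)$ if

$$0<\tau\le1,\qquad z\in(1-\tau)C+\tau y,\qquad\|z-x\|\le\delta,$$

and define

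$$Q(x,y)=\inf\{\phi(z)/\tau:\ (\tau,z)\text{ is admissible for }(x,y)\}. \tag{10}$$

The pair $(\tau,x+\tau(y-x))$ is admissible for small $\tau$, so $0\le Q<\infty$. The pair $(1,x)$ shows that $Q(x,x)\le\phi(x)$. The next two lemmas describe how $Q$ varies with each argument.

**LEMMA 2** *If $x,y,y'\in C$ and $\phi(x)\le L\delta^2$, then*

$$Q(x,y')\le Q(x,y)+\langle\phi'(x),y'-y\rangle+\tfrac52L\delta\|y'-y\|.$$

**Proof:** Let $(\tau,z)$ be admissible for $(x,y)$, with $z=(1-\tau)v+\tau y$ and $v\in C$. Put $m=\|y'-y\|$ and

$$\lambda=\frac{\delta}{\delta+\tau m},\qquad\tau'=\lambda\tau,\qquad u=(1-\lambda)x+\lambda z,\qquad z'=u+\tau'(y'-y).$$

Then $z'=(1-\lambda)x+\lambda(1-\tau)v+\tau'y'$ belongs to $(1-\tau')C+\tau'y'$, and $\|z'-x\|\le\lambda(\delta+\tau m)=\delta$. Hence $(\tau',z')$ is admissible for $(x,y')$.

The segment $[u,z']$ lies in $C$, within distance $\delta$ of $x$. Therefore

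$$\phi(z')\le\phi(u)+\tau'\langle\phi'(x),y'-y\rangle+\tau'L\delta m.$$

By (6) and the identity $1-\lambda=\tau'm/\delta$,

$$\phi(u)\le\lambda\phi(z)+\tfrac32(1-\lambda)L\delta^2=\lambda\phi(z)+\tfrac32\tau'L\delta m.$$

Combine these inequalities, divide by $\tau'$ and take the infimum over $(\tau,z)$. ∎

**LEMMA 3** *Let $x,y\in C$ with $\|y-Y(x)\|\le\omega$, and let $x^+=x+t(y-x)$ with $0<t\le1/2$. If $\phi(x^+)\le L\delta^2$ and $\|x^+-x\|\le\ell$, then*

$$Q(x^+,y)\le Q(x,y)+L\omega(3\delta+\ell).$$

**Proof:** Let $(\tau,z)$ be admissible for $(x,y)$, with $z=(1-\tau)v+\tau y$ and $v\in C$. For $s\in[0,t]$ set

$$\tau_s=(1-s)\tau+s,\qquad z_s=(1-s)z+sy=(1-\tau_s)v+\tau_sy.$$

Since $z_t-x^+=(1-t)(z-x)$, the pair $(\tau_t,z_t)$ is admissible for $(x^+,y)$.

Let $h_s=Y(z_s)-y$. We have $\|z_s-x\|\le\delta+\ell$, so (4) gives $\|h_s\|\le b:=\omega(3+\ell/\delta)$. The point $z_s+\tau_sh_s=(1-\tau_s)v+\tau_sY(z_s)$ lies in $C$, where $\phi$ is nonnegative. Thus, by (5),

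$$0\le\phi(z_s)+\tau_s\langle\phi'(z_s),h_s\rangle+\tfrac L2\tau_s^2b^2. \tag{11}$$

Differentiate $R(s)=\phi(z_s)/\tau_s$, and apply first (3) at $z_s$ and then (11):

$$\begin{aligned}(1-s)\tau_s^2R'(s)&=\tau_s\langle\phi'(z_s),y-z_s\rangle-(1-\tau_s)\phi(z_s)\\&\le-\phi(z_s)-\tau_s\langle\phi'(z_s),h_s\rangle\\&\le\tfrac L2\tau_s^2b^2.\end{aligned}$$

As $s\le1/2$, we get $R'(s)\le Lb^2$, and consequently $Q(x^+,y)\le Q(x,y)+Lb^2t$.

The pair $(t,x^+)$ is also admissible for $(x^+,y)$, so $Q(x^+,y)\le L\delta^2/t$. Since $Q(x,y)\ge0$, the two bounds give

$$Q(x^+,y)-Q(x,y)\le\min\{Lb^2t,\ L\delta^2/t\}\le Lb\delta=L\omega(3\delta+\ell).\qquad∎$$

**LEMMA 4** *Let $\phi_0\le L\delta^2$. Suppose that $n$ Wolfe steps are taken, with $\sum_{k<n}t_k\le1/2$ and $\|d^k\|\le\Delta$ for $k<n$. Then*

$$(1-\eta)\sum_{k<n}G_k\le L\delta^2+15L\Delta(\delta+\omega). \tag{12}$$

**Proof:** Every $t_k$ is less than one, so the inequality in (8) holds. It gives

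$$(1-\eta)G_k\le\langle g_{k+1}-g_k,d^k\rangle\le Lt_k\Delta^2,$$

which proves (12) when $\Delta\le\delta$. Assume now that $\delta<\Delta$. By (7), $\phi_k\le L\delta^2$ for all $k\le n$.

Divide the steps into consecutive blocks. A block that starts at index $i$ ends at the first $j>i$ for which its length

$$\ell=\sum_{k=i}^{j-1}\|x^{k+1}-x^k\|$$

exceeds $\delta$, or at $j=n$ if there is no such index. The next block starts at $j$. The lengths add up to at most $\Delta/2$, so there are at most $1+\Delta/(2\delta)$ blocks.

In one block, the points $x^i,\dots,x^{j-1}$ are within $\delta$ of each other. Moreover $x^j=x^i+t(\bar y-x^i)$, where $t=1-\prod_{k=i}^{j-1}(1-t_k)\in(0,1/2]$ and $\bar y$ is a convex combination of $y^i,\dots,y^{j-1}$. Hence

$$\|y^k-\bar y\|\le\omega\quad(i\le k<j),\qquad\|y^j-\bar y\|\le\omega(1+\ell/\delta).$$

Write $Q_k=Q(x^k,y^k)$. Apply Lemma 2, Lemma 3 and again Lemma 2 along the chain

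$$(x^i,y^i)\to(x^i,\bar y)\to(x^j,\bar y)\to(x^j,y^j).$$

This yields

$$Q_j-Q_i\le\langle g_j,y^j-\bar y\rangle-\langle g_i,y^i-\bar y\rangle+L\omega\left(8\delta+\tfrac72\ell\right).$$

Summation by parts and (9) give

$$\begin{aligned}\langle g_j,y^j-\bar y\rangle-\langle g_i,y^i-\bar y\rangle&=\sum_{k=i}^{j-1}\Big[\langle g_{k+1},y^{k+1}-y^k\rangle+\langle g_{k+1}-g_k,y^k-\bar y\rangle\Big]\\&\le\sum_{k=i}^{j-1}(\eta G_k-G_{k+1})+L\omega\ell.\end{aligned}$$

Over all blocks, the error terms $L\omega(8\delta+\frac92\ell)$ add up to at most $L\omega(8\delta+4\Delta+\frac94\Delta)\le15L\omega\Delta$. Finally, Lemma 2 with $x=y=x^0$ and $y'=y^0$ shows that $Q_0\le L\delta^2-G_0+\frac52L\delta\Delta$. Altogether,

$$0\le Q_n\le L\delta^2+\tfrac52L\delta\Delta+15L\omega\Delta-(1-\eta)\sum_{k<n}G_k-G_n.$$

Since $G_n\ge0$, (12) follows. ∎

**LEMMA 5** *Let $q=e^{-\sigma/2}$, $\epsilon>0$ and $\delta=\sqrt{\epsilon/L}$. Suppose that $\phi_j\le\epsilon$ and that $\|d^k\|\le\Delta$ for all $k\ge j$. Then the Wolfe rule reaches a point with $\phi\le q\epsilon$ in at most*

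$$N(\epsilon,\Delta)=\frac{30}{1-\eta}\left(1+\frac{\Delta\,(\delta+\omega(\delta))}{\delta^2}\right) \tag{13}$$

*further iterations.*

**Proof:** We may take $j=0$. Suppose that $\phi_n>q\epsilon$. By (3) and (7), $\phi_{k+1}\le e^{-\sigma t_k}\phi_k$, so $\sum_{k<n}t_k<1/2$. Also $G_k\ge\phi_k>q\epsilon>\epsilon/2$ for $k<n$. Lemma 4 then gives

$$n\le\frac2{1-\eta}\left(1+\frac{15\Delta(\delta+\omega(\delta))}{\delta^2}\right)\le N(\epsilon,\Delta)-1.\qquad∎$$

We come to the main result. In it, $c$ denotes a positive constant that depends only on $\sigma$ and $\eta$.

**THEOREM 1** *Let $\phi$ be nonnegative and $L$-smooth on $C$, and let (3) hold. Let $\{x^k\}$ be generated by (2) under the Wolfe stepsize rule.*

*(i) Let $C$ have finite diameter $D$. Then $\phi_k=O(1/k)$. If $Y$ is uniformly continuous, then $\phi_k=o(1/k)$. If $Y$ is Hölder continuous with exponent $\theta\in(0,1]$, then $\phi_k=O(k^{-2/(2-\theta)})$. If $Y$ is $M$-Lipschitz, then*

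$$\phi_k\le c\,\frac{\phi_0+(1+M)^2LD^2}{k^2}\qquad\forall k\ge1, \tag{14}$$

*and $\phi_k=o(1/k^2)$ if in addition $\|d^k\|\to0$.*

*(ii) Let $Y$ be $M$-Lipschitz and fix every point of $S\neq\emptyset$. Suppose that, for some $\nu>0$ and $p>2$,*

$$\phi(x)\ge\nu\operatorname{dist}(x,S)^p\qquad\forall x\in C. \tag{15}$$

*Then $\{x^k\}$ converges strongly to some $x^*\in S$, and*

$$\phi_k=O(k^{-2p/(p-2)}),\qquad\|x^k-x^*\|=O(k^{-2/(p-2)}).$$

*(iii) If the assumptions of (ii) hold with $p=2$, then*

$$\phi_k\le2\phi_0\exp\left(-\frac{k}{c\,\big(1+(1+M)^2\sqrt{L/\nu}\,\big)}\right), \tag{16}$$

*and $\|x^k-x^*\|=O(\sqrt{\phi_k})$ for some $x^*\in S$.*

**Proof:** We first turn Lemma 5 into a rate. Fix $j$, and let $\Delta(\epsilon)$ bound $\|d^k\|$ for all $k\ge j$ with $\phi_k\le\epsilon$. Suppose that, for some $K,s>0$,

$$N(\epsilon,\Delta(\epsilon))\le K\epsilon^{-s}\qquad\text{for }0<\epsilon\le\phi_j. \tag{17}$$

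Put $\epsilon_i=q^i\phi_j$. If $\phi_{j+k}>0$, let $m$ be the largest integer with $\phi_{j+k}\le\epsilon_m$. The level $\epsilon_{m+1}$ has not been reached, so Lemma 5 gives

$$k\le\sum_{i=0}^mK\epsilon_i^{-s}\le\frac{K\epsilon_m^{-s}}{1-q^s}.$$

It follows that

$$\phi_{j+k}\le\left(\frac{K}{(1-q^s)\,k}\right)^{1/s}\qquad\forall k\ge1. \tag{18}$$

(i) Take $\Delta(\epsilon)=D$. By (13),

$$\epsilon N(\epsilon,D)=\frac{30}{1-\eta}\big(\epsilon+LD(\delta+\omega(\delta))\big).$$

Since $\omega\le D$, (17) holds with $s=1$, and so $\phi_k=O(1/k)$. If $\omega(\delta)\to0$ as $\delta\to0$, then $K$ can be made arbitrarily small by taking $j$ large, and (18) gives $k\phi_k\to0$. If $\omega(\delta)=O(\delta^\theta)$, then (17) holds with $s=1-\theta/2$.

If $\omega(\delta)\le M\delta$, take instead $\Delta(\epsilon)=\Delta_j:=\sup_{k\ge j}\|d^k\|\le D$. Then (17) holds with $s=1/2$ and

$$K=\frac{30}{1-\eta}\left(\sqrt{\phi_j}+(1+M)\Delta_j\sqrt L\right).$$

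The choice $j=0$ proves (14). If $\|d^k\|\to0$, then $K\to0$ as $j\to\infty$, and hence $k^2\phi_k\to0$.

(ii) For $x\in C$ and $\bar x\in S$ we have $\|Y(x)-x\|\le(1+M)\|x-\bar x\|$. By (15),

$$\|d^k\|\le A\phi_k^{1/p},\qquad A=(1+M)\nu^{-1/p}.$$

With $\Delta(\epsilon)=A\epsilon^{1/p}$, formula (13) gives

$$N(\epsilon,\Delta(\epsilon))\le\frac{30}{1-\eta}\left(1+(1+M)A\sqrt L\,\epsilon^{1/p-1/2}\right). \tag{19}$$

Thus (17) holds with $s=(p-2)/(2p)$, and (18) is the stated rate for $\phi_k$.

For the iterates we use the finite-length argument that goes back to Łojasiewicz. From $\sigma t_k\phi_k\le\phi_k-\phi_{k+1}$ and the concavity of $r\mapsto r^{1/p}$,

$$\|x^{k+1}-x^k\|\le\frac A\sigma\,\phi_k^{1/p-1}(\phi_k-\phi_{k+1})\le\frac{pA}\sigma\left(\phi_k^{1/p}-\phi_{k+1}^{1/p}\right).$$

The sequence is therefore Cauchy. Its limit $x^*$ lies in $S$ by continuity of $\phi$, and $\|x^k-x^*\|\le(pA/\sigma)\phi_k^{1/p}$.

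(iii) For $p=2$, the right side of (19) is the constant $\bar N=\frac{30}{1-\eta}\big(1+(1+M)^2\sqrt{L/\nu}\big)$. Hence

$$\phi_k\le q^{\lfloor k/\bar N\rfloor}\phi_0\le2q^{k/\bar N}\phi_0,$$

which is (16). The finite-length argument applies unchanged. ∎

**Remark.** The line search costs at most a logarithmic factor. Accept $t=1$ if it satisfies (7). Otherwise use the usual bisection of $[0,1]$, in which the right endpoint violates (7), while the left endpoint satisfies (7) and violates (8). On each such interval, the slope of $\phi(x^k+td^k)$ passes from below $-\eta G_k$ to above $-\sigma G_k$. The interval therefore has length at least $(\eta-\sigma)G_k/(L\|d^k\|^2)$. In the setting of (14), accuracy $\epsilon$ is thus reached with $O(\epsilon^{-1/2}\log(1/\epsilon))$ evaluations of $\phi$, $\phi'$ and $Y$.

We next show that the bounds for Lipschitz $Y$ are sharp. In Theorems 2 and 3, an *instance* consists of a bounded closed convex set $C$, a nonnegative smooth **convex** function $\phi$, and a mapping $Y:C\to C$ satisfying (3). We write $J$ for the rotation of the Euclidean plane through a right angle, and $r_+=\max\{r,0\}$.

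**THEOREM 2**

*(i) There are a planar instance with Lipschitz $Y$ and a starting point such that $\phi_k\ge(2k+1)^{-2}$ for all $k$, whatever the stepsizes in (2).*

*(ii) Let $p\ge2$ and $\mu\in(0,1]$. There is an instance in $\mathbb R^3$ with $D\le3$, $L=4+p(p-1)$, $S=\{0\}$ and a linear nonexpansive $Y$, which satisfies (15) with $\nu=3^{-p}\mu$ and has the following property. For each $\rho\in(0,1]$ there is a starting point with $\phi_0=\mu\rho^p$ such that every sequence (2) along which $\phi$ does not increase satisfies*

$$\phi_k\ge2^{-p}\phi_0\qquad\text{for all }k\le\frac1{32\sqrt{\mu\rho^{p-2}}}.$$

**Proof:** (i) Let $C$ be the disk of radius 2 centered at the origin, and $P$ the projection onto the unit disk. Set

$$\phi(x)=\|x-Px\|^2,\qquad Y(x)=Px+JPx.$$

Then $\phi'(x)=2(x-Px)$ and $G=2\phi$. If $\|x^k\|=1+\xi_k$ with $0<\xi_k\le1$, the line through $x^k$ and $Y(x^k)$ lies at distance $(1+\xi_k)/\sqrt{1+\xi_k^2}>1$ from the origin. Hence $\xi_{k+1}>0$ and

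$$(2+\xi_{k+1})\,\xi_{k+1}\ge\frac{2\xi_k}{1+\xi_k^2}.$$

If $\xi_{k+1}\le\xi_k$, this gives

$$\frac1{\xi_{k+1}}\le\frac{(1+\xi_k/2)(1+\xi_k^2)}{\xi_k}\le\frac1{\xi_k}+2.$$

The resulting inequality is trivial if $\xi_{k+1}>\xi_k$. Starting from $\xi_0=1$, we obtain $\phi_k=\xi_k^2\ge(2k+1)^{-2}$.

(ii) Let $C=\{(u,w)\in\mathbb R^2\times\mathbb R:\ \|u\|\le1,\ 0\le w\le1\}$ and

$$\phi(u,w)=(\|u\|-w)_+^2+\mu w^p,\qquad Y(u,w)=(Ju,0).$$

On $C$, the first term of $\phi$ is twice the squared distance to the convex cone $\{\|u\|\le w\}$. So $\phi$ is convex and $L$-smooth. We have $\langle\phi'(x),Y(x)\rangle=0$ and $\langle\phi'(x),x\rangle\ge\phi(x)$, which gives (3). With $m=\max\{(\|u\|-w)_+,w\}\le1$, we have $\phi(x)\ge\mu m^p$ and $\|x\|\le3m$, which gives (15).

Start from $\|u^0\|=w_0=\rho$, and put $\beta=\sqrt{\mu\rho^{p-2}}$ and $\xi_k=\|u^k\|-w_k$. We may assume that $\beta\le1/32$. The iteration gives

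$$w_{k+1}=(1-t_k)w_k,\qquad\|u^{k+1}\|=\sqrt{(1-t_k)^2+t_k^2}\,\|u^k\|\ge\left(1-t_k+\tfrac12t_k^2\right)\|u^k\|.$$

By induction $\xi_k\ge0$, and

$$\xi_{k+1}\ge(1-t_k)\xi_k+\tfrac12w_kt_k^2. \tag{20}$$

Since $\phi$ does not increase, $\xi_k\le\sqrt{\phi_0}=\beta\rho$.

As long as $w_k\ge\rho/2$, we have $\phi_k\ge2^{-p}\phi_0$. Let $n$ be the first index with $w_n<\rho/2$, if there is one. By (20), $t_{n-1}^2\le4\beta<1/4$, so $w_n\ge\rho/4$. Dividing (20) by $w_{k+1}$ and summing gives

$$\sum_{k<n}t_k^2\le2\xi_n/w_n\le8\beta.$$

On the other hand, $\sum_{k<n}t_k\ge1-w_n/\rho>1/2$. The Cauchy-Schwarz inequality yields $n>1/(32\beta)$. ∎

With $p=2$ and $\rho=1$, part (ii) shows that of the order of $\sqrt{L/\nu}$ iterations may be needed to divide $\phi$ by four. Taking also $\mu=(32k)^{-2}$ gives $\phi_k\ge(64k)^{-2}$. The uniform bound (14) is thus sharp in $k$ even when the solution is unique and fixed by $Y$. For $p>2$, the choices $\mu=1$ and $\rho=(32k)^{-2/(p-2)}$ show that the exponent $2p/(p-2)$ cannot be improved uniformly in the starting point.

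The last result of this section shows that $O(1/k^2)$ fails both for arbitrary $Y$ and for exact line search.

**THEOREM 3** *For each of the following statements there are an instance and a starting point for which it holds, with $\phi$ weakly continuous on $C$, $S=\{0\}$ and $Y(0)=0$.*

*(i) The space is $\mathbb R^2$, $Y$ is continuous except at $0$, and $\phi_k\ge1/(k+1)$ for all $k$, whatever the stepsizes.*

*(ii) The space is a Hilbert space, $Y$ is Lipschitz continuous, and the optimal stepsize rule gives $\phi_k\ge1/(10(k+1))$ for all $k$.*

**Proof:** (i) On the unit disk take $\phi(x)=\|x\|^2$, and $Y(x)=Jx/\|x\|$ for $x\ne0$. Then $G=2\phi$. The squared distance from the origin to the line through $x$ and $Y(x)$ is $\phi(x)/(1+\phi(x))$. Hence $1/\phi_{k+1}\le1/\phi_k+1$, and it suffices to start on the unit circle.

(ii) Let $X=\ell^2\times\mathbb R$, with points $x=(u,w)$, and let $e_0,e_1,\dots$ be the unit vectors of $\ell^2$. Put $a_i=1/(10(i+1))$ and $u_i^-=(-u_i)_+$. Define

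$$C=\{(u,w):\ \|u\|\le2,\ u_i\ge-2a_i\ \forall i,\ 0\le w\le1\},$$

$$\phi(u,w)=w+\sum_i(u_i^-)^2+\sum_ia_i^2u_i^2.$$

This function is convex and smooth, and on $C$ it vanishes only at $0$. Both series converge uniformly on $C$, so $\phi$ is weakly continuous there.

For $y=(v,r)$, let

$$\Lambda_x(y):=\phi(x)+\langle\phi'(x),y-x\rangle=r-\sum_i\big[(u_i^-)^2+2u_i^-v_i\big]+\sum_ia_i^2(2u_iv_i-u_i^2).$$

Condition (3) says that $\Lambda_x(Y(x))\le0$. The function $\Lambda_x$ is affine, and $\Lambda_x(0)\le0$.

Put $b_k=b_k(x)=\min\{a_{k+1},u_{k+1}^-\}\le1/20$ and $Y_k(x)=(e_{k+1}-b_ke_{k+2},\,b_k)\in C$. If $\|u-e_k\|\le1/5$, then

$$\Lambda_x(Y_k(x))\le\left(1-2+\tfrac25\right)b_k+a_k^2\left(\tfrac25+\tfrac25b_k-\tfrac{16}{25}\right)\le0.$$

Now set

$$\chi_k(x)=\min\{1,(2-10\|u-e_k\|)_+\},\qquad Y(x)=\sum_k\chi_k(x)Y_k(x).$$

The summands are uniformly Lipschitz and have disjoint supports, so $Y$ is Lipschitz. Each value $Y(x)$ is either $0$ or a point of a segment $[0,Y_k(x)]$ with $\|u-e_k\|\le1/5$. Hence $Y$ maps $C$ into $C$, satisfies (3), and fixes $0$.

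The points $x^k=(e_k-a_ke_{k+1},\,a_k)$ belong to $C$ and satisfy $Y(x^k)=x^{k+1}$. Since $a_k-a_{k+1}=10a_ka_{k+1}$,

$$\langle\phi'(x^{k+1}),x^{k+1}-x^k\rangle=-10a_ka_{k+1}+2a_{k+1}^2\,(2+a_k+a_{k+2}^2)<0.$$

By convexity, $t_k=1$ is the unique optimal stepsize. The optimal stepsize rule therefore generates this sequence from $x^0$, and $\phi_k\ge a_k$. ∎

We do not know whether the exponent $2/(2-\theta)$ in Theorem 1 is optimal for $0<\theta<1$.

## 3. Instances of the general scheme

We now apply Theorem 1 to the methods treated in [10].

### 3.1. The LP-based algorithm

Let $C$ have finite diameter $D$. Let $F$ be monotone on $C$, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in C$. Consider the Frank-Wolfe gap

$$\phi(x)=\sup_{y\in C}\langle F(x),x-y\rangle, \tag{21}$$

which is nonnegative and vanishes exactly at the solutions of (1). We assume that the supremum is attained, as it is when $X$ is reflexive, and we let $Y(x)$ be a maximizer. The following verification is essentially that of [10, Theorem 5], with the constant made explicit.

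**LEMMA 6** *Let $F$ have an $H$-Lipschitz derivative on $C$ with $\|F'\|\le B$, $B>0$, and let $Y$ be $M$-Lipschitz. Then $\phi$ is $L$-smooth with $L=B(2+M)+HD$, and (3) holds.*

**Proof:** For $x,x'\in C$, the optimality of $Y(x')$ and of $Y(x)$ gives

$$\begin{aligned}0\le\phi(x')-\langle F(x'),x'-Y(x)\rangle&=\langle F(x'),Y(x)-Y(x')\rangle\\&\le\langle F(x')-F(x),Y(x)-Y(x')\rangle\le BM\|x'-x\|^2.\end{aligned}$$

Hence $\phi$ has the same derivative at $x$ as the function $x'\mapsto\langle F(x'),x'-Y(x)\rangle$, namely

$$\phi'(x)=F(x)+F'(x)^*(x-Y(x)).$$

This mapping is Lipschitz with constant $B+HD+B(1+M)$. With $d=Y(x)-x$, monotonicity gives

$$G(x)=\phi(x)+\langle F'(x)d,d\rangle\ge\phi(x). \tag{22}$$

This is (3). ∎

**COROLLARY 1** *Let $C$ be bounded, $F$ monotone, and $F'$ and $Y$ Lipschitz continuous on $C$. Under the Wolfe stepsize rule,*

$$\max_{y\in C}\langle F(x^k),x^k-y\rangle=O(1/k^2),$$

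*with the constant given by (14) and Lemma 6, and every weak cluster point of $\{x^k\}$ solves (1). If $C$ is compact and the maximizer in (21) is always unique, the rate is $o(1/k^2)$. If $F$ is strongly monotone with modulus $\beta$ and (1) has a solution, then (16) holds with $\nu=\beta$.*

**Proof:** The rate follows from Lemma 6 and Theorem 1(i).

For a weak cluster point $\bar x$ we use Minty's argument. Monotonicity gives $\langle F(v),x^k-v\rangle\le\phi_k$, and hence $\langle F(v),\bar x-v\rangle\le0$ for all $v\in C$. Taking $v=\bar x+s(x-\bar x)$ and letting $s\downarrow0$ yields (1).

If maximizers are unique, $Y$ fixes every solution. If $C$ is also compact, every subsequence of $\{x^k\}$ has a further subsequence converging to a solution. Thus $\|d^k\|\to0$, and the last assertion of Theorem 1(i) applies.

In the strongly monotone case, $\phi(x)\ge\langle F(x),x-x^*\rangle\ge\beta\|x-x^*\|^2$. Since $x^*$ minimizes $\phi$ on $C$, we have $G(x^*)\le0$, and (22) forces $Y(x^*)=x^*$. Theorem 1(iii) now applies. ∎

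**Remark.** Unlike [10, Corollary 1], this result does not require $F$ to be weakly continuous. The Lipschitz continuity of $Y$ remains a real restriction, and it typically fails on polytopes. Theorems 2 and 3 concern the generic scheme, so they leave open whether the particular structure of (21) allows a still faster rate.

### 3.2. Fukushima's method

Let $X$ be a Hilbert space, let $C$ be bounded and let $\alpha>0$. Fukushima's method uses

$$\phi(x)=\max_{y\in C}\Big\{\langle F(x),x-y\rangle-\frac1{2\alpha}\|x-y\|^2\Big\},\qquad Y(x)=\operatorname{Proj}_C(x-\alpha F(x)).$$

Suppose that $F$ is $B$-Lipschitz and strongly monotone with modulus $\beta>1/(2\alpha)$, and that $F'$ is Lipschitz. Theorem 6 of [10] and its proof show that $\phi$ is $L$-smooth for some $L$, that (3) holds, and that (15) holds with $p=2$ and $\nu=\beta-1/(2\alpha)$. The mapping $Y$ is $(1+\alpha B)$-Lipschitz and fixes the solution. Theorem 1(iii) therefore gives the following bound.

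**COROLLARY 2** *Under these assumptions and for $0<\epsilon\le\phi_0$, the Wolfe stepsize rule reaches $\phi_k\le\epsilon$ within*

$$O\Big(\big(1+(2+\alpha B)^2\sqrt{L/\nu}\,\big)\log(2\phi_0/\epsilon)\Big)$$

*iterations, where the implied constant depends only on $\sigma$ and $\eta$.*

### 3.3. The optimization case

Let $f$ be $L$-smooth on a bounded set $C$, with a minimizer $x^*$ such that

$$\langle f'(x),x-x^*\rangle\ge f(x)-f(x^*)\qquad\forall x\in C.$$

This holds if $f$ is convex, or merely star-convex about $x^*$. If $Y(x)$ minimizes $\langle f'(x),\cdot\rangle$ over $C$, then $\phi=f-f(x^*)$ satisfies (3). Here the smoothness of $\phi$ does not depend on the regularity of $Y$, so every case of Theorem 1(i) is relevant. With Wolfe steps, the Frank-Wolfe method has objective error $o(1/k)$ if $Y$ is uniformly continuous, and $O(k^{-2/(2-\theta)})$ if $Y$ is $\theta$-Hölder. No growth condition on $f$ is needed.
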